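# MULTI-ROUND PROBABILISTIC OUTPUT CODES: THE OPTIMAL REGRET EXPONENT FOR EVERY NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic error correcting output codes (PECOC) train all their binary classifiers in one round, and turn binary regret $\epsilon$ into multiclass regret $O(\sqrt\epsilon)$. We determine what each further round of training is worth. Consider reductions that create one binary example per multiclass example in each round, with no limit on computation. For $n$ classes and any fixed number $r\ge2$ of rounds, the best possible guarantee is
$$\min\{\epsilon^{1-1/P_{r+1}},\ n^{1/(P_1+\dots+P_r)}\,\epsilon\}$$
up to factors polylogarithmic in $1/\epsilon$. Here $P_1,P_2,\ldots=1,2,5,12,29,\ldots$ are the Pell numbers.

Thus two, three and four rounds raise the exponent $1/2$ to $4/5$, $11/12$ and $28/29$, for any number of classes. Importance weights cannot improve these exponents if a single reduction must serve all distributions and all $\epsilon$.

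## 1. Background

A reduction from multiclass to binary classification predicts one of $n$ labels using a learner that can only predict bits. Output codes [3] do this by asking whether the label lies in various subsets. On noisy problems the appropriate measure of a classifier is its *regret*, called relative error in [1]: its error rate minus the least achievable error rate. PECOC combines an output code with the Probing reduction [4] to control regret.

**Theorem 1.1.** [1, 2] *(PECOC efficiency) Average binary regret $\epsilon$ gives PECOC multiclass regret $O(\sqrt\epsilon)$, for every distribution and every $n$.*

The constant is stated as $2\sqrt2$ in [1] and as $4$ in the published version [2]. Error-correcting tournaments [5] remove the square root and obtain $5.5\epsilon$. However, they train in $\Theta(\log n)$ sequential *rounds*, since each level of a tournament needs the predictions of the levels below it.

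If only $r$ rounds are available, both approaches have a drawback.

1. PECOC makes no use of the rounds after the first.
2. A tournament compressed into $r$ levels of round robins has the bound $O(rn^{1/r}\epsilon)$, which is useless for large $n$.

We know of no earlier bound that improves on the exponent $1/2$ when both the bound and the number of rounds are independent of $n$. Define
$$P_0=0,\quad P_1=1,\quad P_{h+2}=2P_{h+1}+P_h,\qquad S_h=P_1+\dots+P_h,$$
$$\psi(\epsilon)=\min\{\epsilon^{1-1/P_{r+1}},\ n^{1/S_r}\epsilon\}.$$
An *$r$-round reduction*, defined in Section 2, creates one binary example from each multiclass example in each round. Its computation is unrestricted. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

**Theorem 1.2.** *(Multi-round efficiency) For all $r,n\ge2$ there is an $r$-round reduction with the following property. For every distribution $D$, every $\epsilon\in(0,1]$ and all binary classifiers with average regret at most $\epsilon$, the multiclass regret is at most*
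$$C\,r^8\log_2^5(2/\epsilon)\;\psi(\epsilon).$$

The reduction does not need to know $\epsilon$.

**Theorem 1.3.** *(Optimality) For all $r\ge1$, $n\ge2$, $\epsilon\in(0,1]$ and every $r$-round reduction, some distribution and some binary classifiers have average binary regret at most $\epsilon$ and multiclass regret at least $\psi(\epsilon)/(C\ln(e/\epsilon))$.*

The first values of $\psi$ are the minima of the following columns.

| rounds | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| independent of $n$ | $\epsilon^{1/2}$ | $\epsilon^{4/5}$ | $\epsilon^{11/12}$ | $\epsilon^{28/29}$ |
| linear in $\epsilon$ | $n\epsilon$ | $n^{1/3}\epsilon$ | $n^{1/8}\epsilon$ | $n^{1/20}\epsilon$ |

Since $S_r$ grows like $(1+\sqrt2)^r$, some $r=O(\log\log n)$ gives $\psi(\epsilon)\le2\epsilon$.

Tournaments discard and reweight examples, and [5] averages binary regret according to these weights. This freedom does not change the exponent.

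**Theorem 1.4.** *(Importance weights) Fix $r$. Suppose that for each $n$ there is a weighted $r$-round reduction (Section 5), independent of $D$ and $\epsilon$, for which weighted average binary regret at most $\epsilon$ always implies multiclass regret at most $C_0\epsilon^\beta$. If $C_0$ and $\beta$ do not depend on $n$, then $\beta\le1-1/P_{r+1}$.*

In particular, the linear guarantee of [5] cannot be obtained by such reductions in a bounded number of rounds.

Several ingredients come from earlier work. Our threshold questions are a local form of Probing [4]. Sparse random subsets are used as codes in [7] and, through hashing, to find heavy coordinates in [11]. Lemma 3.2 is a weaker form of a theorem of Balcan et al. [6]. Round-limited maximum finding goes back to Valiant [8], and [9] studies it with adversarial comparisons. Those two papers count comparisons, whereas here every answer may be wrong, at a price proportional to its margin.

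### 1.1. Structure

1. Section 2 gives the model and the reduction.
2. Section 3 proves Theorem 1.2.
3. Sections 4 and 5 prove Theorems 1.3 and 1.4.

## 2. The Multi-Round Reduction

### 2.1. Questions, answers and costs

Let $p(x)$ be the vector of label probabilities at the feature $x$. Write $e_i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector.

A *question* is a vector $a\in\mathbb R^n$, tagged so that the same vector may be asked several times. It asks for the sign of $a\cdot p(x)$. A *round* is a measure $\mu$ on questions, which may depend on the answers given at $x$ in earlier rounds. As in the idealized form of Probing, $\mu$ may be continuous. The *load* of the round on the label $y$ is $\int|a_y|\,d\mu$. We require every load to be at most 1.

Given an example $(x,y)$, draw $a$ from $|a_y|\,d\mu$ and create the binary example $((x,a),\operatorname{sign}a_y)$. With the remaining probability, create a dummy feature labeled by a fair coin. The binary learner returns a classifier $b(x,a)\in\{\pm1\}$, whose values are the *answers*.

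At a fixed $x$, define the *cost* of a vector $p$ by
$$\int\big(-b(x,a)\,a\cdot p\big)_+\,d\mu .$$
At $(x,a)$ the masses of the two binary labels differ by $a\cdot p(x)$. The regret of $b$ is therefore the expected cost of $p(x)$.

Every randomized rule that turns $y$ into one tag and one bit has a regret of this form. To see this, take $a_y$ to be the difference between the densities of (tag, $+$) and (tag, $-$) given $y$.

An *$r$-round reduction* runs $r$ rounds and then predicts a label from the answers, possibly at random. If $\rho(x)$ is the cost of $p(x)$ summed over the rounds, the *average binary regret* is $\mathbb E\rho(x)/r$.

Costs are continuous in $p$ and determined by the answers. The reduction can thus minimize them over probability vectors, with ties broken measurably.

### 2.2. Tests

A *window* is a triple $(K,\ell,w)$, consisting of a set $K$ of labels, a vector $\ell\in\mathbb R^n$ and a width $w>0$. Relative to a window, put
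$$v_i(p)=p_i-\ell\cdot p,$$
and let $\bar v_i(p)$ be $v_i(p)$ clipped to $[-w,4w]$. We use four families of questions.

- The *threshold test* of a window on a set $K'$ asks $e_i-\ell-t\mathbf 1$, for all $i\in K'$ and $t\in[-w,4w]$, with weight $dt/(5w)$. Its load is at most $1+|K'|(\|\ell\|_\infty+4w)$.
- The *subset test* of a window $(\{1,\dots,n\},0,w)$ with $w\le1$ asks $\mathbf 1_s-t\mathbf 1$. Here $s$ contains each label independently with probability $w/2$, and $t$ is an independent exponential variable with mean $w$. The total weight is $1/w$, so the load is at most $3/2$.
- A *round robin* on a set $B$ asks $e_i-e_j$ once for each unordered pair in $B$. The answer names the winner. With weight $1/N$ per pair, its load is at most $|B|/N$.
- The *margin test* on $B$ asks $e_i-e_j-\gamma R\mathbf 1$ for each ordered pair in $B$, with weight $1/R$. The parameters $\gamma,R$ are defined next. Its load is at most $2|B|/R+\gamma|B|^2$.

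### 2.3. The algorithm

We run one procedure for each scale $\gamma=2^{-L}$, $L\ge1$. With $S_{-1}=S_0=0$, let
$$R=\psi(\gamma)/\gamma,\qquad N_h=R^{S_h},\qquad w_h=\gamma R^{P_{h+1}-S_{h-1}}.$$
The Pell recurrence gives, for $h\ge0$,
$$N_{h-1}w_h=\gamma R^{P_{h+1}}=\gamma\frac{N_{h+1}}{N_h},\qquad N_{h-1}w_h^2=\gamma w_{h+1},\qquad N_{h+1}w_h=\gamma R^{P_{h+2}}.\tag{1}$$
We also have $R>1$, $\gamma R^{P_{r+1}}\le1$, $N_0=1$, $N_1=R$ and $w_1=\gamma R^2$. The widths $w_h$ increase with $h$ and exceed $\gamma$.

The procedure keeps a *list* $B$ and a collection of windows. It aims to keep the best label either in the list, which shrinks, or in a window, which narrows.

**Algorithm 1** Scale($\gamma$), described at a fixed $x$

1. If $R=n^{1/S_r}$, start with $B=\{1,\dots,n\}$ and no windows. Otherwise $N_{r-1}w_r=1$. In that case start with $B=\emptyset$ and the *initial* windows $(\{1,\dots,n\},0,w)$, for all $w\in\{w_r,w_r/2,\dots\}$ with $w\ge\gamma$.
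2. For $h=r-1,\dots,1$, run one round, after which $h$ rounds remain. Play a round robin on $B$ with weight $1/N_{h+1}$. Give each initial window its subset test, and each other window its threshold test on its own set $K$. Then build the new state.
   - (a) Sort $B$ by decreasing number of wins. Start a new list with the first $\lceil N_h\rceil$ labels, or with all of them if there are fewer.
   - (b) For each $m=2^j\lceil N_h\rceil<|B|$ with $j\ge0$, open a window of width $w_h$. Its set consists of the labels in positions $m+1,\dots,\min(2m,|B|)$. Its vector $\ell$ is the uniform distribution on the first $m$ labels.
   - (c) For each old window $(K,\ell,w)$, choose a probability vector $\hat p$ of least cost in its test, and put $\hat v=\bar v(\hat p)$. If $\{i\in K:\hat v_i\ge2w\}$ has fewer than $N_h$ elements, add them to the new list.
   - (d) For each old window, let $\theta$ be the $\lceil N_{h-1}/2\rceil$th largest $\hat v_i$ with $i\in K$, or $0$ if $K$ is too small. Replace the window by
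   $$\big(K',\ \ell+(\theta-w'/2)\mathbf 1,\ w'\big),\qquad w'=\min(w,w_h).$$
   Here $K'=\{i:\hat v_i\ge w/2\}$ for an initial window, and $K'=K$ otherwise. The replacement is not initial.
3. In the last round, call the list and the windows *cells*. For each pair of cells, including a cell paired with itself, test the union of their label sets. Use the test of the cell with more labels, breaking ties arbitrarily: the threshold test for a window, and the margin test for the list.

**Algorithm 2** Train

1. For each $L\ge1$, put $J=16r^2L$ and $A_L=40rJ^3L^2$.
2. Run all the procedures Scale($2^{-L}$) in parallel, dividing the weights of the $L$th by $A_L$. Train one binary classifier per round.

**Algorithm 3** Predict($x$)

1. Find a probability vector $p'$ of least total cost over all rounds and scales.
2. Return $\arg\max_j p'_j$.

## 3. Proof of the Main Theorem

Until the last step we fix one scale and use its weights before the division by $A_L$.

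**Lemma 3.1.** *Let probability vectors $p,p'$ have costs $\rho,\rho'$ in a threshold test on $K'$, or in a subset test, in which case $K'$ is the set of all labels. Then*
$$\sum_{i\in K'}(\bar v_i(p)-\bar v_i(p'))^2\le Cw(\rho+\rho').$$

*Proof.* If $a\cdot p$ and $a\cdot p'$ have opposite signs, either answer charges one of the two vectors at least $\min(|a\cdot p|,|a\cdot p'|)$. Moreover,
$$\int_u^{u'}\min(t-u,u'-t)\,dt=(u'-u)^2/4.$$
For the threshold test, integrating over the $t$ between $\bar v_i(p)$ and $\bar v_i(p')$ proves the claim with $C=20$.

For the subset test, put $q=w/2$ and $F=e^{-p(s)/w}$, where $p(s)=\sum_{i\in s}p_i$. Primes will denote the same quantities for $p'$. The variable $\tau=e^{-t/w}$ is uniform on $(0,1)$, and $|p(s)-t|\ge w|F-\tau|$. The same integration, now over $\tau$, gives
$$\Delta^2:=\mathbb E(F-F')^2\le4(\rho+\rho').$$

Put $g_i=1-e^{-p_i/w}$ and $f_i=g_i/(1-qg_i)$. Then $Z:=\mathbb EF=\prod_i(1-qg_i)$, and $Z\ge e^{-1/2}$ by Jensen's inequality. The constant $1$ and the functions
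$$\chi_i=\frac{q-I(i\in s)}{\sqrt{q(1-q)}}$$
are orthonormal, and $\mathbb EF\chi_i=\sqrt{q(1-q)}\,Zf_i$. Bessel's inequality gives
$$|Z-Z'|\le\Delta,\qquad \sqrt{q(1-q)}\,\|Zf-Z'f'\|_2\le\Delta.$$
Also $\|f'\|_2^2\le4\sum_ig_i'\le4/w=2/q$. Hence
$$\sqrt{q(1-q)}\,Z\,\|f-f'\|_2\le(1+\sqrt2)\Delta,$$
so $\|f-f'\|_2^2\le C\Delta^2/w$.

Finally, $f_i$ increases with $p_i$, with derivative at least $e^{-4}/w$ on $[0,4w]$. Thus $|\bar v_i(p)-\bar v_i(p')|\le e^4w|f_i-f_i'|$, and the claim follows. ∎

**Lemma 3.2.** *(After [6]) If the players of a round robin are sorted by decreasing number of wins, then for every $p$,*
$$\sum_{i\text{ before }j}(p_j-p_i)_+\le4\sum_{i\text{ beats }j}(p_j-p_i)_+ .$$

*Proof.* Fix a threshold $t$. Call a label high if its probability exceeds $t$, and low otherwise. An *upset* is a win of a low label over a high one. By integration over $t$, it suffices to bound the number of pairs with a low label before a high label by four times the number of upsets.

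Let there be $k$ low labels, and let $m_i$ count the upsets involving $i$. A high label $j$ with $d_j$ wins against high labels has $k-m_j+d_j$ wins. A low label $i$ with $d_i$ losses against low labels has $k-1-d_i+m_i$ wins. If $i$ comes before $j$, then $m_i+m_j>d_i+d_j$, so $d_j<m_i$ or $d_i<m_j$.

In any round robin at most $2m$ players have fewer than $m$ wins, as one sees by counting the games among them. The same holds for losses. The number of pairs is therefore at most $2\sum_{\rm low}m_i+2\sum_{\rm high}m_j$, which is four times the number of upsets. ∎

**Lemma 3.3.** *Whatever the answers, each round of Algorithm 1 has load at most $20rJ^3$.*

*Proof.* We show by induction that, with $h$ rounds remaining, there are at most $J-2$ windows, their widths lie in $[\gamma,w_h]$, and $|B|\le JN_h$.

The claim about widths is immediate. There are at most $L+1$ initial windows. For $h\le r-1$, (1) gives $N_{h+1}w_h\le1$, so the old list has at most $J/\gamma$ labels. Step 2(b) therefore opens at most $\log_2J+L+1$ windows. In total there are at most
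$$L+1+r(\log_2J+L+1)\le J-2$$
windows. The new list has at most $\lceil N_h\rceil+(J-2)N_h\le JN_h$ labels. This completes the induction.

A window opened in 2(b) has $|K|\|\ell\|_\infty\le1$ and $|K|w\le JN_{h+1}w_h\le J$. For an initial window, $\hat v\le\hat p$ gives $|K'|w\le2$. Each replacement increases $\|\ell\|_\infty$ by at most $4w$, and increases neither $|K|$ nor $w$. So every noninitial window satisfies
$$|K|(\|\ell\|_\infty+4w)\le1+4rJ.$$
It is tested on at most $2|K|$ labels, with load at most $11rJ$.

A round robin has load at most $J$. A margin test involves at most $2JR$ labels, so its load is at most $4J+4J^2\gamma R^2\le8J^2$. Each round has at most $J^2$ window tests and $J$ list tests, which gives the bound. ∎

Since $\sum_L1/(2L^2)<1$, Algorithm 2 is a valid $r$-round reduction.

Call a probability vector *plausible* if its cost at the present scale, summed over all rounds, is at most $c\gamma$. By Lemma 3.1 we can fix the absolute constant $c\le1/4$ so that
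$$\sum_{i}(\bar v_i(p)-\bar v_i(p'))^2\le w\gamma/8\tag{2}$$
whenever $p,p'$ both cost at most $c\gamma$ in a window test. The sum is over the tested labels.

If $p$ is plausible, (2) applies to $p$ and the minimizer $\hat p$ of step 2(c). In particular, each *error* $|\hat v_i-\bar v_i(p)|$ is then less than $w/2$.

Let $i$ be a most probable label of $p$. With $h$ rounds remaining, we say that the list *holds* $(p,i)$ if $i\in B$. A window *holds* $(p,i)$ if $i\in K$, $v_i(p)\ge0$, and at least one of the following is true:

- $v_i(p)<3w$;
- fewer than $N_{h-1}$ labels $j\in K$ have $v_j(p)>w$.

**Lemma 3.4.** *Let $p$ be plausible, with a most probable label $i$. If the procedure starts with windows, assume also that $p_i\ge2\gamma$. Then before every round some cell holds $(p,i)$.*

*Proof.* Write $v_j=v_j(p)$.

*The start.* If the list contains all labels, it holds $(p,i)$. Otherwise take the widest initial window with $w\le p_i$. Either $p_i<2w$, or $w=w_r$. In the second case fewer than $1/w_r=N_{r-1}$ labels have probability above $w$. In both cases this window holds $(p,i)$.

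Now suppose a cell holds $(p,i)$ with $h+1$ rounds remaining. In the first round, use the cell just chosen.

*The list holds it.* If $i$ is not kept in 2(a), it enters a window $(K,\ell,w_h)$ in 2(b). Here $\ell\cdot p$ is the mean probability of $m\ge N_h$ labels that precede all of $K$. Thus $v_i\ge0$. By convexity, Lemma 3.2 and (1),
$$\sum_{j\in K}(v_j)_+\le\frac{4N_{h+1}c\gamma}{m}\le\gamma\frac{N_{h+1}}{N_h}=N_{h-1}w_h.$$
So fewer than $N_{h-1}$ labels of $K$ have $v_j>w_h$.

*A window holds it, and $v_i\ge3w$.* Then $\hat v_i\ge2w$. Every $j\in K$ with $\hat v_j\ge2w$ has $v_j>w$, and there are fewer than $N_h$ such labels. Step 2(c) therefore puts $i$ in the new list.

*A window holds it, and $v_i<3w$.* Put $N=N_{h-1}$. Since $\gamma\le w\le w_{h+1}$, the middle identity in (1) gives $Nw'^2\ge w\gamma$. By (2), fewer than $N/2$ labels have error greater than $w'/2$.

One of the $\lceil N/2\rceil$ largest estimates therefore has error at most $w'/2$. As $\bar v_j\le v_i$ for all $j$, we get $v_i\ge\theta-w'/2$. This also holds when $K$ is too small and $\theta=0$.

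No label is clipped from above. So a label with $v_j>\theta+w'/2$ has either $\hat v_j>\theta$ or error greater than $w'/2$. There are fewer than $N/2$ labels of each kind.

Finally, $i\in K'$. For an initial window this follows from $p_i\ge w$, which gives $\hat v_i\ge w/2$. Hence the replacement window holds $(p,i)$. ∎

**Lemma 3.5.** *Let $p,p'$ be plausible, with most probable labels $i,j$ respectively. Then $p_i-p_j\le3\gamma R$.*

*Proof.* We may assume that $i\ne j$ and $p_i\ge3\gamma$. If there are initial windows, the narrowest has $\gamma\le w<2\gamma$, and (2) gives $p'_j\ge p'_i\ge2\gamma$. By Lemma 3.4, some cell holds $(p,i)$ before the last round, and some cell holds $(p',j)$. One of these two cells applies its test to a set containing both $i$ and $j$.

Suppose this is the margin test. The question $a=e_i-e_j-\gamma R\mathbf 1$ has $a\cdot p'\le-\gamma R$. If $p_i-p_j>2\gamma R$, it also has $a\cdot p>\gamma R$. Its weight is $1/R$, so one of the two vectors would cost at least $\gamma$. This contradicts plausibility.

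Suppose instead that it is a threshold test, and put $\eta=\sqrt{w\gamma/8}$. As $\gamma\le w\le\gamma R^2$, we have $2\eta<w$ and $2\eta\le\gamma R$. By (2),
$$\bar v_i(p)-\eta\le\bar v_i(p')\le\bar v_j(p')\le\bar v_j(p)+\eta\le\bar v_i(p)+\eta .$$
So $\bar v_i(p)$, $\bar v_j(p)$ and $\bar v_j(p')$ are within $2\eta$ of one another.

The window holds $(p,i)$ or $(p',j)$, and $N_0=1$. Hence one of these three numbers lies in $[0,3w)$. All three then lie in $(-w,4w)$, where clipping has no effect. It follows that $p_i-p_j\le2\eta\le\gamma R$. ∎

*Proof of Theorem 1.2.* The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(1)=1$. Put
$$A=40\cdot16^3\,r^7\log_2^5(2/\epsilon)/c.$$
Fix $x$ and write $\rho=\rho(x)$. The vector $p'$ of Algorithm 3 has total cost at most $\rho$.

If $A(\rho+\epsilon)\le1/2$, choose a scale with
$$A(\rho+\epsilon)\le\gamma<2A(\rho+\epsilon).$$
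Then $L\le\log_2(1/\epsilon)$, so $A_L\rho\le cA\rho\le c\gamma$. Both $p(x)$ and $p'$ are plausible at this scale. By Lemma 3.5, the regret at $x$ is at most
$$3\psi(\gamma)\le6A\,\psi(\rho+\epsilon).$$
If $A(\rho+\epsilon)>1/2$, the right side exceeds 1 and still bounds the regret.

Since $\mathbb E\rho\le r\epsilon$, Jensen's inequality bounds the multiclass regret by $6A(r+1)\psi(\epsilon)$. ∎

## 4. Lower Bounds

The hard instance has a shrinking set of labels tied for first place. In each round a random subset of them is raised by a common random amount, and the others receive noise of many different sizes. The classifier answers as if no further changes will occur.

The following lemma shows that a question can rarely avoid both the common shift and the noise.

**Lemma 4.1.** *Let $0<q\le1/4$, let the $\xi_j$ be independent and uniform on $(0,1)$, and put $I_j=I(\xi_j\le q)$. For a vector $a$, define*
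$$G=\sum_ja_j(I_j-q),\qquad H=\max\Big\{|G|,\ \max_j\,(1-I_j)\frac{q|a_j|}{\xi_j}\Big\}.$$
*If $a_i\ne0$ and $t>0$, then*
$$\mathbb E\big[\min(1,t|a_i|/H)\mid I_i=1\big]\le C\big(q+t\ln(1/q)\big).$$

*Proof.* Scale $a$ so that $a_i=1$, and condition on $I_i=1$ throughout. It suffices to prove
$$\Pr(H\le\beta)\le C\beta\qquad(q\le\beta\le1/4).\tag{3}$$
Indeed, (3) extends trivially to $\beta>1/4$, and the expectation is at most
$$\Pr(H\le q)+t+t\int_1^{1/q}\Pr(H\le1/\tau)\,d\tau.$$

If some $j\ne i$ has $|a_j|\ge\beta/q$, then $H\le\beta$ forces $I_j=1$, which has probability $q\le\beta$. Assume there is no such $j$. Call $j\ne i$ *large* if $|a_j|>2\beta$, and *small* otherwise. Accordingly write
$$G=1-q+G_{\rm large}+G_{\rm small}.$$

For large $j$, the event $q<\xi_j<q|a_j|/\beta$ forces $H>\beta$. Its probability is
$$\pi_j=q(|a_j|/\beta-1)\ge q|a_j|/(2\beta).$$
Let $E$ be the event that none of these occurs, and put $\nu=q\sum_{\rm large}|a_j|$. By independence,
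$$\mathbb E\big[|G_{\rm large}|\,I(E)\big]\le\sum_{j\text{ large}}2q|a_j|\prod_{\substack{k\text{ large}\\k\ne j}}(1-\pi_k)\le2\nu\,e^{1-\nu/(2\beta)}\le4\beta .$$
So the probability that $E$ holds and $|G_{\rm large}|\ge1/4$ is at most $16\beta$.

Now fix the large coordinates, with $|G_{\rm large}|<1/4$. The event $|G|\le\beta$ requires $G_{\rm small}$ to lie in a fixed interval of length $2\beta$, at distance at least $1/4$ from zero.

We use the nonuniform Berry–Esseen theorem of Bikelis [10]. It states that independent centered variables $Y_j$ with total variance $\sigma^2>0$ satisfy
$$\Big|\Pr\Big(\sum_jY_j\le\tau\Big)-\Phi(\tau/\sigma)\Big|\le\frac{C\sum_j\mathbb E|Y_j|^3}{(\sigma+|\tau|)^3}$$
for all $\tau$, where $\Phi$ is the standard normal distribution function.

The terms of $G_{\rm small}$ are bounded by $2\beta$, so the right side is at most $C\beta/|\tau|$. A centered normal density is at most $1/|\tau|$ at $\tau$. The interval therefore has probability at most $C\beta$. If $\sigma=0$, its probability is zero. This proves (3). ∎

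*Proof of Theorem 1.3.* The distribution will be supported on a single feature $x$. Put
$$\lambda=\ln(e/\epsilon),\qquad n_0=\min\{n,\lfloor\epsilon^{-S_r/P_{r+1}}\rfloor\},\qquad R=n_0^{1/S_r},\qquad\gamma=\frac{\epsilon}{\kappa\lambda},$$
where $\kappa\ge5$ is an absolute constant chosen below. Then $R\ge\psi(\epsilon)/(2\epsilon)$ and $\epsilon R^{P_{r+1}}\le1$. Induction gives $S_r\le P_{r+1}$, so $\ln n_0\le\lambda$.

Suppose first that $R<4$. Answer all questions correctly for $(\frac12,\frac12,0,\dots)$. Each of the two vectors $(\frac{1\pm\epsilon}2,\frac{1\mp\epsilon}2,0,\dots)$ then costs at most $\epsilon$ per round. One of them gives multiclass regret at least $\epsilon/2\ge\psi(\epsilon)/16$.

From now on assume $R\ge4$. Define $N_h,w_h$ from the present $R,\gamma$ by the formulas of Section 2.3, so that (1) holds. Put $q_h=N_{h-1}/N_h=R^{-P_h}$. For $1\le h\le r$ we have $q_h\le1/4$ and $\ln(1/q_h)\le\lambda$.

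**The instance.** We build an unnormalized vector $z$. Initially it equals $1/n_0$ on a set $T_r$ of $n_0=N_r$ labels, and zero elsewhere.

For $h=r,\dots,1$, the reduction chooses its next round. Write $q=q_h$. Independently draw $U_h$ uniformly from $[1,2]$, and $\xi_j,V_j$ uniformly from $(0,1)$ for each $j\in T_h$. With $I_j=I(\xi_j\le q)$, add to $z_j$ the increment
$$X_j=w_h\Big[U_h(I_j-q)+(1-I_j)\frac{qV_j}{\xi_j}-\frac q2\ln\frac1q\Big].$$
Set $T_{h-1}=\{j\in T_h:I_j=1\}$. Answer each question $a$ of this round by $\operatorname{sign}(a\cdot z)$, using the updated $z$ and $\operatorname{sign}0=1$.

After the last round comes stage 0, which adds an independent uniform $\pm w_0$ to each coordinate in $T_0$.

Each increment has mean zero given $U_h$, and direct integration gives
$$\mathbb E|X_j|\le C\lambda q_hw_h,\qquad\mathbb EX_j^2\le Cq_hw_h^2.\tag{4}$$
These bounds also hold at stage 0, where $q_0=1$.

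At a stage $h\ge1$, all labels in $T_{h-1}$ receive the same increment. It is at least $w_h/2$, and at least every other increment of that stage. So these labels remain tied for first place.

A coordinate can decrease only once: when its label leaves the tied set, or at stage 0. At stage $r$ the decrease is at most
$$w_rq_r(2+\lambda/2)=\gamma R^{P_{r+1}}(2+\lambda/2)/n_0\le1/(2n_0).$$
At a stage $h<r$ it is at most $w_h\le w_{h+1}/4$, which is less than the preceding gain. Thus the final vector $z^*$ is nonnegative, with $\|z^*\|_1\ge1/2$ and $\mathbb E\|z^*\|_1=1$.

**The cost of one round.** Condition on everything before stage $h\ge1$. This fixes $T_h$ and the questions of that round.

For $j\in T_h$, let $u_j$ be the sum of the later increments that $j$ would receive if $I_j=1$. The $u_j$ are identically distributed and independent of stage $h$. Given $U_{h-1},\dots,U_1$, they are independent and centered.

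A label in $T_{h-1}$ reaches stage $g<h$ with probability $N_g/N_{h-1}$, and increments from different stages are orthogonal. By (1), (4) and $R\ge4$,
$$\begin{aligned}
N_{h-1}\,\mathbb E|u_j|&\le C\lambda\gamma\sum_{g=0}^{h-1}R^{P_{g+1}}\le C\lambda\gamma/q_h,\\
N_{h-1}\,\mathbb Eu_j^2&\le C\gamma\sum_{g=0}^{h-1}w_{g+1}\le C\gamma w_h.
\end{aligned}\tag{5}$$

Fix a question $a$. Let $Y=a\cdot z$ be the value used to answer it. The final value is
$$Y^*=a\cdot z^*=Y+\sum_{j\in T_h}a_jI_ju_j.$$
The added terms are centered given stage $h$, so the expected cost of the question is
$$\tfrac12\,\mathbb E\big[|Y^*|-\operatorname{sign}(Y)Y^*\big]=\tfrac12\big(\mathbb E|Y^*|-\mathbb E|Y|\big).$$

Following Lindeberg's method, add the terms one at a time. Let $Z$ be the partial sum just before a term $d=a_iI_iu_i$ with $a_i\ne0$ is added. We have
$$|Z+d|-|Z|\le\operatorname{sign}(Z)\,d+2|d|\,I(|Z|\le|d|),$$
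and the first term on the right has mean zero.

Given all the $\xi_j$ and $u_j$, the variable $Z$ is a constant plus
$$w_h\Big(GU_h+\sum_ja_j(1-I_j)\frac{qV_j}{\xi_j}\Big).$$
Here $G$ and $H$ are those of Lemma 4.1 for the coordinates in $T_h$. This is a sum of independent uniform variables, so its density is at most $1/(w_hH)$. Lemma 4.1, with $t=2|u_i|/w_h$, now gives
$$\mathbb E|Z+d|-\mathbb E|Z|\le Cq_h|a_i|\Big(q_h\,\mathbb E|u_i|+\frac{\lambda\,\mathbb Eu_i^2}{w_h}\Big)\le\frac{C\lambda\gamma\,|a_i|}{N_h},$$
where the last step uses (5).

Sum over $i\in T_h$ and integrate over the questions. Each load is at most 1, and $\mathbb E|T_h|=N_h$. Hence the expected cost of $z^*$ is at most $C\lambda\gamma$ in each round.

**The prediction.** The size of $T_0$ is binomial with parameters $n_0$ and $1/n_0$. It equals 2 with probability $\frac12(1-1/n_0)^{n_0-1}\ge1/(2e)$.

All answers are fixed before stage 0. When $|T_0|=2$, one of its two labels is predicted with probability at most $1/2$. With probability $1/4$, stage 0 raises this label and lowers the other. The raised label then exceeds every other label by at least $w_0$. So, with probability at least $1/(8e)$, the unnormalized regret is at least $w_0/2$.

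By Markov's inequality, each of the following fails with probability at most $1/50$:

- $\|z^*\|_1\le50$;
- the average cost of $z^*$ per round is at most $50C\lambda\gamma$.

Since $1/(8e)>2/50$, some outcome has all three properties. Fix it and take $p(x)=z^*/\|z^*\|_1$.

The average binary regret is at most $100C\epsilon/\kappa$, which is at most $\epsilon$ for large enough $\kappa$. The multiclass regret is at least
$$\frac{w_0}{100}=\frac{\gamma R}{100}\ge\frac{\psi(\epsilon)}{200\kappa\lambda}.\qquad∎$$

## 5. Importance Weights Do Not Improve the Exponent

A *weighted* reduction may use arbitrary loads, bounded for each $n$. As before, its questions and its prediction depend on $x$ only through the answers. Following [5], its *weighted average binary regret* is its expected total cost divided by its expected total load on the true label.

The total load of our reduction is at most $r$. So Theorem 1.2 also holds with this definition.

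*Proof of Theorem 1.4.* Assume $\beta>0$, and put $\alpha=1-1/P_{r+1}$. Fix $\eta\in(0,1/r)$ and a small $\epsilon_0>0$. Let $\epsilon_t=\epsilon_0^{\eta^{-t}}$ for $t=0,\dots,r$, and take $n\ge1/\epsilon_r$.

Let $\Lambda_j$ be the supremum, over labels and answers, of the total load in rounds $1,\dots,j$. Put $\Lambda_0=0$. By moving empty initial rounds to the end, we may assume $\Lambda_1>0$.

The $r+1$ intervals $(\epsilon_t^{-\eta},\epsilon_t^{-1}]$ are disjoint. Choose $\epsilon=\epsilon_t$ whose interval contains none of the ratios $\Lambda_j/\Lambda_{j-1}$. Let $j$ be the last index whose ratio exceeds $1/\epsilon$. It exists because the first ratio is infinite. Rescale all weights so that $\Lambda_j=1$. Then
$$\Lambda_{j-1}<\epsilon,\qquad\Lambda_r\le\epsilon^{-r\eta}.$$

We use two equally likely features.

- At the first, choose a deterministic label, and answers before round $j$, that produce total load at least $1/2$. Answer correctly from round $j$ on. The total cost is at most $\Lambda_{j-1}<\epsilon$.
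- At the second, use the instance of Theorem 1.3 for the reduction with weights divided by $\Lambda_r$. Before this division its total cost is at most $r\epsilon^{1-r\eta}$. Since $n\ge1/\epsilon$, its multiclass regret is at least $\epsilon^\alpha/(C\ln(e/\epsilon))$.

The expected load is at least $1/4$, so the weighted average binary regret is at most $4r\epsilon^{1-r\eta}$. The hypothesis gives
$$\frac{\epsilon^\alpha}{2C\ln(e/\epsilon)}\le C_0\big(4r\epsilon^{1-r\eta}\big)^\beta .$$
Letting $\epsilon_0\to0$ yields $\beta(1-r\eta)\le\alpha$. Now let $\eta\to0$. ∎

## 6. Practical Limits

1. **Computation.** The reduction uses a continuum of questions and infinitely many scales. We make no claim about its running time or its sample complexity.
2. **Constants and logarithms.** The improvement over Theorem 1.1 is asymptotic as $\epsilon\to0$, uniformly in $n$. For fixed $r$, our upper and lower bounds differ by a factor $O(\log^6(2/\epsilon))$.
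3. **Many rounds.** When $\Theta(\log n)$ rounds are affordable, the bound of [5] is better than ours, since it has no logarithmic factors.

## 7. Conclusion

The exponent $1/2$ of PECOC is the price of training in a single round. With $r$ rounds the optimal exponent is $1-1/P_{r+1}$, so each added round shrinks the gap to linear regret by a factor of about $1+\sqrt2$. We leave open whether $O(\log\log n)$ rounds can give a constant regret ratio with no logarithmic factors.
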